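# The Optimal Order of Convergence for Whitened Low-rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bures–Wasserstein gradient descent (BWGD) solves real phase retrieval superlinearly, although it only multiplies by the whitened $n\times d$ sensing matrix and its transpose. We determine how fast any such method can converge. In the real rank-one case, reaching the noise level from a warm start takes $\log_{3/2}\log n+O(1)$ iterations. BWGD attains this count without resampling when $n/d>2$, and a one-term correction attains it whenever $n/d>1$. No method does better, even with unlimited computation and a nearly linear number of products. For complex signals, and for every rank above one, superlinear convergence is impossible down to errors that are exponentially small in a power of $n$. The squared error cannot decay at a rate better than $(k-1)d/(n-d)$, where $k$ is the rank in the real case and twice the rank in the complex case. An explicit dynamic smoothing shows that this rate is sharp.

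## 1. Introduction

Phase retrieval asks for a vector in dimension $d$ given the magnitudes of $n$ linear measurements. It is the rank-one case of recovering a positive semidefinite matrix from rank-one measurements. Gradient methods cost $O(nd)$ per iteration and converge linearly. Gauss–Newton methods converge quadratically, but form a new $d\times d$ system in every iteration [3].

BWGD [1] appears to escape this trade-off. After the sensing vectors are whitened once, its iterations cost $O(nd)$, and for real rank-one matrices it converges superlinearly. Maunu and Abreu [2] explained this by identifying BWGD with Newton's method for the amplitude loss. For a dynamically smoothed version they gave a bound of order $5/4$, valid in a sample-dependent ball where all measurement signs are already correct. They asked for the best smoothing schedule, for superlinear convergence at linear sample size, and for extensions to complex signals and higher rank.

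Behind these is one question: how fast can a method converge if it only multiplies by the whitened sensing matrix? The answer depends on the number $k$ of real coordinates under each measured magnitude. Near the solution, a magnitude determines one of these coordinates and leaves the other $k-1$ unknown. If $k\ge2$, a fixed fraction of the error survives each iteration. If $k=1$ and the squared error is $v$, only a fraction $\sqrt v$ of the signs are in doubt, and the next squared error is of order $v^{3/2}$. We prove that no algorithm can improve on either behavior.

### 1.1 Contributions

- **Exact iteration complexity.** Real phase retrieval takes $\log_{3/2}\log n+O(1)$ iterations. For $n/d>2$, unsmoothed BWGD is optimal among all matrix-vector methods up to an additive constant.
- **No superlinear extension.** In every other case, convergence is at best linear until the error is within a polynomial factor of the noise level, which may be exponentially small.
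- **Optimal smoothing.** For a growing number of iterations, an explicit smoothing and schedule achieve the smallest possible error up to a factor $1+o(1)$.

### 1.2 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A standard Gaussian in $\mathbb F$ has $\mathbb E|g|^2=1$, and "unitary" means orthogonal when $\mathbb F=\mathbb R$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The projections onto a subspace $S$ and its complement are $\Pi_S$ and $\Pi_S^\perp$, and $S+X$ is the span of $S$ and the columns of $X$. Positive constants $c,C$ may depend on the fixed parameters but not on $n$. "With high probability" means with probability tending to one.

## 2. Background

### 2.1 Problem Formulation

Whitening an $n\times d$ Gaussian matrix produces a uniformly random matrix $A$ with $A^*A=I$. Put $P=AA^*$. We seek a factor $U_\star\in\mathbb F^{d\times r}$ from

$$y_i=\|z_i\|,\qquad Z=Z^\circ+\eta\,\Xi,\qquad Z^\circ=AU_\star,$$

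where $z_i$ is the $i$th row of $Z$ and $\Xi$ is standard Gaussian. The tiny parameter $\eta$ is the precision of the measurements. Set $k=r\dim_{\mathbb R}\mathbb F$. Our lower bounds hold for the error

$$\mathcal E(U)=\frac1{nr}\min_{B\in\mathbb F^{r\times r}}\|UB-U_\star\|_F^2 ,$$

which ignores the global phase and scale. Our upper bounds hold with $B=I$.

### 2.2 Matrix-vector Methods

A *matrix-vector method* receives $y$, an initial point $U_0$, and $Y=AU_0$. In iteration $t$ it obtains a batch of exact products with $A^*$, then a batch of exact products with $A$, and outputs an estimate $U_t$. The batch sizes are fixed in advance and total at most $N$. The submitted vectors and the estimates are arbitrary measurable, possibly randomized, functions of everything seen so far.

For $k=1$, BWGD with unit step is

$$u_{t+1}=A^T\big(y\odot\operatorname{sign}(Au_t)\big),$$

which is also the Gerchberg–Saxton iteration [4]. The class also contains BWGD at every rank, its smoothed versions, and momentum, quasi-Newton and Newton–Krylov methods.

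### 2.3 Related Work

**Alternating minimization.** Waldspurger [5] proved local linear convergence without resampling. The exponent $3/2$ was found by Ghosh and Ramchandran [6] for mixed linear regression, and sharply by Chandrasekher, Pananjady and Thrampoulidis [7] for phase retrieval. Both analyses use fresh samples in each iteration and concern particular algorithms. A state evolution for higher-order updates without resampling is developed in [8].

**Newton-type methods.** The superlinear methods of [3, 9] may use on the order of $d$ products per step, so they are consistent with our lower bounds.

**Message passing.** Algorithm 1 below is an instance of generalized vector approximate message passing [10, 11], and (2) is its state evolution. We claim neither as new. See [12, 13] for its use in phase retrieval and related models.

**Lower bounds.** Bayes message passing is optimal among Lipschitz first-order methods on matrices with independent entries, for a fixed number of iterations [14, 15]. Those results determine the error up to an additive $o(1)$, which cannot resolve an iteration count that grows with $n$. Lower bounds for unrestricted methods are known for eigenvectors [16] and linear systems [17]. We borrow orthogonalization from [15], likelihood ratios of transcripts from [16], and sequential conditioning from [18]. Our argument loses only *relative* errors, which lets it follow a method far below the scale $n^{-1/2}$.

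## 3. Method

### 3.1 Corrected Newton Step

For $k=1$ and a parameter $\sigma$, let $b_0=y\odot\operatorname{sign}(Au_0)$ and

$$u_{t+1}=A^Tb_t,\qquad b_{t+1}=y\odot\operatorname{sign}(Au_{t+1}-\sigma b_t).\tag{1}$$

The choice $\sigma=0$ is BWGD. The choice $\sigma\approx d/n$ removes the average influence of a measurement on its own fitted value, like the trace correction in [11].

### 3.2 Smoothed Objective Function

The nonsmooth part of the amplitude loss is $y\|p\|=\max_{\|z\|=y}\operatorname{Re}\langle p,z\rangle$. We replace the maximum by a soft maximum. Its gradient is $\Phi(\lambda p,y)$, where $1/\lambda$ is the smoothing parameter and $\Phi(h,y)$ is the mean of the distribution on $\{z\in\mathbb F^r:\|z\|=y\}$ with density proportional to $\exp(\frac kr\operatorname{Re}\langle h,z\rangle)$. For $k=1$, $\Phi(h,y)=y\tanh(yh)$.

If $z,g\in\mathbb F^r$ are independent standard Gaussians and $h=\lambda z+\sqrt\lambda g$, then $\hat z=\Phi(h,\|z\|)$ is the conditional mean of $z$ given $h$ and $\|z\|$. Define

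$$m(\lambda)=\frac1r\mathbb E\|z-\hat z\|^2,\qquad \psi(\lambda)=\frac1{m(\lambda)}-1-\lambda .$$

For sampling ratio $\alpha$ and initial signal-to-noise ratio $\lambda_0$, the schedule is

$$\mu_0=0,\qquad \lambda_t=\lambda_0+(\alpha-1)\mu_t,\qquad \mu_{t+1}=\psi(\lambda_t),\qquad v_t=\frac1{1+\lambda_0+\alpha\mu_t}.\tag{2}$$

### 3.3 Algorithm

**Algorithm 1.** Set $H_0=\lambda_0Y$. With $\Phi$ applied to each row, repeat

$$Q_{t+1}=\frac{\Phi(H_t,y)}{m(\lambda_t)}-H_t,\qquad U_{t+1}=v_{t+1}\big(\lambda_0U_0+\alpha A^*Q_{t+1}\big),\qquad H_{t+1}=\frac{AU_{t+1}}{v_{t+1}}-Q_{t+1}.$$

Like BWGD, this uses $2r$ products per iteration.

## 4. Theoretical Analysis

We state the assumptions and theorems first. Section 4.3 derives the lower bounds from one proposition, and Section 4.4 proves the upper bounds. The supporting results are proved in Section 4.5.

### 4.1 Assumptions

**Assumption 1 (Measurements).** The rank $r$ and the ratio $\alpha>1$ are fixed, $d=\lfloor n/\alpha\rfloor$, and $0\le\eta\le n^{-3}$. The entries of $U_\star$ are independent centered Gaussians of variance $n/d$. The matrices $A,U_\star,\Xi$ are independent.

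**Assumption 2 (Initialization).** $U_0=U_\star+\lambda_0^{-1/2}\Delta$, where $\lambda_0>0$ is fixed and $\Delta$ is a copy of $U_\star$ independent of everything else.

These two assumptions hold throughout. The lower bounds need a third.

**Assumption 3 (Budget).** $\eta>0$ and $N\log(1/\eta)\le n^{1-\kappa}$ for a fixed $\kappa>0$.

Some limit on precision is necessary. If $k=1$ and $\eta=0$, the single equation $\langle q-Pq,z\rangle=0$ for a random $q$ determines $\pm z$ by exhaustive search.

### 4.2 Main Theorems

**Theorem 1 (Real rank one).** *Let $k=1$.*

*(a) Under Assumption 3, every matrix-vector method satisfies, with high probability,*
$$\mathcal E(u_t)\ge \exp\big(-C(3/2)^t\big)\ge n^{-1}\qquad\text{for all } t\le\log_{3/2}\log n-C' .$$

*(b) Let $2/\alpha-1<\sigma<1$, and let $\lambda_0$ exceed a constant depending on $\alpha$ and $\sigma$. With high probability, iteration (1) satisfies*
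$$\|u_t-u_\star\|^2/n\le\exp\big(-(3/2)^t\big)+8\eta^2\qquad\text{for all }t\ge1,$$
*and $\|u_t-u_\star\|^2/n\le4\eta^2$ for all $t\ge\log_{3/2}\log n+10$.*

Part (b) covers BWGD when $\alpha>2$, and $\sigma=1/\alpha$ for every $\alpha>1$. When $\eta=0$, recovery is exact.

**Theorem 2 (All other cases).** *Let $k\ge2$ and $0<\rho<\min\{1,\frac{k-1}{\alpha-1}\}$. Under Assumption 3, every matrix-vector method satisfies, with high probability,*
$$\mathcal E(U_t)\ge c\rho^t\qquad\text{for all } t \text{ with } \rho^t\ge n^5\eta^2 .$$

**Theorem 3 (Optimal smoothing).** *There is $c>0$ such that the following hold with high probability, uniformly over $1\le t\le c\sqrt{\log n}$ with $v_t\ge n^{-c}$.*

*(a) Under Assumption 3, every matrix-vector method has $\mathcal E(U_t)\ge(1-o(1))v_t$.*

*(b) Algorithm 1 has $\|U_t-U_\star\|_F^2/(nr)=(1+o(1))v_t$.*

*Moreover, if $\alpha>k$ and $\lambda_0$ is large enough, then $v_t\to0$ and*
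$$\frac{v_{t+1}}{v_t}\to\frac{k-1}{\alpha-1}\quad(k\ge2),\qquad \frac{v_{t+1}}{v_t^{3/2}}\to\frac{c_\star\sqrt\alpha}{(\alpha-1)^{3/2}}\quad(k=1),$$
*where $c_\star$ is the absolute constant in Lemma 1.*

**Range of accuracy.** In Theorem 2 one may take $\eta=\exp(-n^{1/3})$ and $N=n^{0.6}$. The theorem then also excludes superlinear convergence that begins only in a ball of radius $n^{-C}$.

**Sharpness.** Theorem 3 shows that the constant $(k-1)/(\alpha-1)$ in Theorem 2 cannot be increased.

**Initialization.** The proof of Theorem 1(b) uses only that $u_0$ and $u_\star$ are independent of $A$ and $\Xi$, with $\|u_\star\|^2\sim n$ and $\|u_0-u_\star\|\le c\|u_\star\|$.

### 4.3 Proof of the Lower Bounds

We need the behavior of $\psi$, and a bound on the progress of one iteration.

**Lemma 1.** *The function $\psi$ is continuous, positive and nondecreasing on $(0,\infty)$. As $\lambda\to\infty$,*
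$$\lambda m(\lambda)\to\frac{k-1}k\quad(k\ge2),\qquad \lambda^{3/2}m(\lambda)\to c_\star\in(0,\infty)\quad(k=1).$$
*For $\lambda\ge\lambda_0$ and $0\le\delta\le1$,*
$$1/m(\lambda)\le C\psi(\lambda),\qquad \psi((1+\delta)\lambda)\le(1+C\delta)\psi(\lambda).\tag{3}$$

For a large constant $C_0$, put

$$\epsilon=C_0\sqrt{\frac{N\log(1/\eta)}n},\qquad K=\begin{cases}\epsilon^{-1/2},&k=1,\\ n^{-4}\eta^{-2},&k\ge2.\end{cases}$$

Under Assumption 3, $\sqrt{\log n/n}\le\epsilon\le C_0n^{-\kappa/2}$, and $K\le n^{-4}\eta^{-2}$ in both cases.

**Proposition 1.** *Let $\bar\mu_0=0$ and $\bar\mu_{t+1}=(1+\sqrt\epsilon)\,\psi(\lambda_0+(\alpha-1)\bar\mu_t)$. Under Assumption 3, every matrix-vector method satisfies, with high probability,*
$$\mathcal E(U_t)\ge\frac{1-\sqrt\epsilon}{1+\lambda_0+\alpha\bar\mu_t}$$
*for all $t$ for which the denominator is at most $K/2$.*

*Proof of Theorem 1(a).* Lemma 1 gives $\psi(\lambda)\le C\lambda^{3/2}$ for $\lambda\ge\lambda_0$. Hence the denominator is at most $\exp(C(3/2)^t)$. Since $K\ge cn^{\kappa/4}$, this is below $K/2$ in the stated range when $C'$ is large. ∎

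*Proof of Theorem 2.* Lemma 1 gives $\psi(\lambda)/\lambda\to1/(k-1)$. So there is a constant $\mu_*$ such that, for large $n$,
$$(1+\sqrt\epsilon)\,\psi(\lambda_0+(\alpha-1)\mu)\le\mu/\rho\qquad\text{for all }\mu\ge\mu_*.$$
By monotonicity, $\bar\mu_t\le\mu_*\rho^{-t}$. The denominator is then at most $C\rho^{-t}\le K/2$. ∎

*Proof of Theorem 3(a) and the limits.* By (3) and induction, $\bar\mu_t\le(1+C^t\sqrt\epsilon)\mu_t=(1+o(1))\mu_t$ in the stated range. Proposition 1 gives (a).

If $\alpha>k$, then $(\alpha-1)\psi(\lambda)\ge\lambda$ for large $\lambda$. For large $\lambda_0$ this gives $\lambda_{t+1}\ge\lambda_t+\lambda_0$, so $\lambda_t\to\infty$. The limits follow from Lemma 1, since $\lambda_t\sim(\alpha-1)/(\alpha v_t)$ and $v_{t+1}\sim1/(\alpha\psi(\lambda_t))$. ∎

### 4.4 Proof of the Upper Bounds

We use two standard facts, which are also needed in Section 4.5. The concentration, net and Vapnik–Chervonenkis (VC) bounds used below can be found in [19].

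**Lemma 2.** *Suppose that, given some initial data, $P$ is known on an invariant subspace $\mathcal K_0$ of bounded dimension and is a uniformly random projection on $\mathcal K_0^\perp$. Let $q_1,\dots,q_l$, with $l=o(n)$, be chosen adaptively from these data and the earlier products $Pq_i$. Let $e_j$ be the normalized projection of $q_j$ onto $\mathcal K_{j-1}^\perp$, or any unit vector there if the projection vanishes. Then*
$$Pe_j=\beta_je_j+\sqrt{\beta_j(1-\beta_j)}\,f_j,\qquad \mathcal K_j:=\mathcal K_{j-1}+e_j+f_j,\tag{4}$$
*where $f_j$ is the normalized projection onto $(\mathcal K_{j-1}+e_j)^\perp$ of a standard Gaussian vector $g_j$ independent of the past. With high probability, $|\beta_j-1/\alpha|\le C(l/n+\sqrt{\log n/n})$ for all $j$.*

*Proof.* The conditional law of $P$ is invariant under unitaries fixing $\mathcal K_{j-1}$ and $e_j$. So $f_j$ is uniform on its sphere, and independent randomness completes it to a Gaussian vector. The variable $\beta_j=\|Pe_j\|^2$ has a beta law with mean $1/\alpha+O(l/n)$, and has sub-Gaussian fluctuations of order $n^{-1/2}$. Given $(\beta_j,f_j)$, the subspace $\mathcal K_j$ is invariant and $P$ is again uniform on its complement. ∎

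**Lemma 3.** *The laws of $(Z,Y)$ and $(Z^\circ,Y)$ are contiguous to the law of $(Z',Z'+\lambda_0^{-1/2}G_0)$, where $Z',G_0$ are independent standard Gaussian matrices. That is, events of vanishing probability under the last law have vanishing probability under the first two.*

*Proof.* All three laws are invariant under unitaries of $\mathbb F^n$, so they are determined by the $2r\times2r$ Gram matrix. In each case this is a Wishart matrix with $d$ or $n$ degrees of freedom, plus, for $(Z,Y)$, an independent term of order $n\eta^2$. The means agree up to $O(n\eta^2)$. After centering and division by $\sqrt n$, each converges in total variation to a nondegenerate Gaussian law, by the local central limit theorem. This implies contiguity. ∎

*Proof of Theorem 1(b).* Constants in this proof do not depend on $\lambda_0$. Write $z=Z$ and $b_t=z+w_t$. Then $w_t=-2z\odot\mathbf 1_{S_t}$, where $S_t$ is the set of wrong signs. Put $\omega_t=\|w_t\|/\sqrt n$. With high probability,
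$$\omega_0\le3\lambda_0^{-1/2},\qquad \|u_{t+1}-u_\star\|/\sqrt n\le\omega_t+2\eta .\tag{5}$$

Let $T=\lceil\log_{3/2}\log n\rceil+8$. By rotation invariance, $\mathcal K_0=\operatorname{span}(z,Pz,Y)$ lies in the span of three independent standard Gaussian vectors. The first of them, $g$, can be chosen so that $z=(1+o(1))g$ with a scalar factor. Apply Lemma 2 to $w_0,\dots,w_T$. Collect the other two initial vectors and all the $g_j$ in a matrix $G$, which is standard Gaussian and independent of $g$. For $t\le T$,
$$Pz,\ Pw_t\in\operatorname{span}(g,G,w_0,\dots,w_t).\tag{6}$$

**Typical events.** Fix a small $\delta>0$. There is $s>0$ such that the following hold with high probability.

1. The singular values of $[g,G]/\sqrt n$ are $1+o(1)$, and $\min_i|z_i|\ge n^{-1.1}$.
2. For every $|S|\le sn$, the submatrix $(P-I/\alpha)_{SS}$ and the submatrix of $[g,G]/\sqrt n$ with rows in $S$ have norm at most $\delta$.
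3. For every $|S|>sn$, $\sum_{i\in S}z_i^2\ge cs^3n$.
4. For every vector $a$, $\ \frac1n\sum_iz_i^2\,\mathbf 1\{|z_i|\le|(Ga)_i|\}\le C\|a\|^3+n^{-1/3}\|a\|^2$.

Item 2 is a union bound over $\exp(Cns\log(e/s))$ net points. Items 1 and 3 are standard Gaussian estimates. For item 4, put $\hat a=a/\|a\|$. The rows of $G$ have squared norm at most $C\log n$, so the left side is at most
$$\|a\|^2\int_0^{C\log n}\frac1n\#\big\{i:(G\hat a)_i^2>x,\ |g_i|\le2|(Ga)_i|\big\}\,dx .$$
These conditions define a class of VC dimension $O(T)$. The empirical frequencies are therefore within $n^{-0.4}$ of the probabilities, uniformly in $a$ and $x$. The integral of the probabilities is at most $C\|a\|$.

**The effect of past errors.** Suppose that $t<T$, that $w_t\ne0$, and that $\omega_{i+1}\le\omega_i/10$ for all $i<t$. If $\lambda_0$ is large, item 3 shows that $S=S_0\cup\dots\cup S_t$ has at most $sn$ elements.

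For $i<j\le t$, the form of the vectors gives $0\le\langle w_i,w_j\rangle\le\|w_j\|^2$. The normalized vectors thus satisfy $0\le\langle\hat w_i,\hat w_j\rangle\le10^{i-j}$, and their Gram matrix is within $2/9$ of the identity. By items 1 and 2, the matrix $[g/\sqrt n,G/\sqrt n,\hat w_0,\dots,\hat w_t]$ has singular values in $[1/2,2]$. By (6),
$$(P-I/\alpha)w_t=a_0g+Ga+p,\qquad p=\sum_{j\le t}c_j\hat w_j,\qquad |a_0|+\|a\|\le C\omega_t .$$
Take the inner product with $p$, which is supported on $S$. Item 2 gives $\|p\|\le C\delta\|w_t\|$, so $|c_j|\le C\delta\|w_t\|$. Hence, in every coordinate,
$$|p_i|\le2|z_i|\sum_{j\le t}\frac{|c_j|}{\|w_j\|}\le C\delta|z_i| .$$
Thus the dependence on past iterations is too small in each coordinate to change a sign.

**The recursion.** The vector $(I-P)z$ lies in $\operatorname{span}(g,G)$ and has norm at most $2\eta\sqrt n\le\|w_t\|$. Absorbing it into $a_0$ and $a$, we get
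$$(P-\sigma I)b_t=(1-\sigma)z+(1/\alpha-\sigma)w_t+a_0g+p+Ga .$$
Let $c_1=\frac12\min\{1-\sigma,\,1+\sigma-2/\alpha\}>0$. For small $\delta$ and $\omega_0$, the $i$th coordinate times $\operatorname{sign}z_i$ is at least $c_1|z_i|-|(Ga)_i|$. Item 4 now yields
$$\omega_{t+1}\le C_2\,\omega_t\max\{\omega_t^{1/2},n^{-1/6}\}$$
with $C_2\ge1$. In particular $\omega_{t+1}\le\omega_t/10$, which closes the induction.

Let $t_1$ be the first time that $\omega_t<n^{-1/3}$. For $t\le t_1$ we have $\omega_t\le(C_2^2\omega_0)^{(3/2)^t}$, so $t_1\le T-8$. Eight more steps give $\omega_t\le Cn^{-5/3}$, which forces $w_t=0$ by item 1. Once $w_t=0$, item 1 and $\|(I-P)z\|\le2\eta\sqrt n$ keep all signs correct.

Therefore $\omega_t\le(C_2^2\omega_0)^{(3/2)^{t-8}}$ for every $t$, and $\omega_t=0$ for $t\ge T$. Both claims follow from (5) when $\lambda_0$ is large. ∎

*Proof of Theorem 3(b).* By Lemma 3 we may take $Z^\circ$ standard Gaussian and $Y=Z^\circ+\lambda_0^{-1/2}G_0$, with $P$ uniform among the projections fixing both. Let $T$ be the last iteration in the stated range. Apply Lemma 2 to the columns of $Q_1,\dots,Q_T$, and put $G=[G_0,g_1,\dots,g_{rT}]$. With high probability, $\|f_j-g_j/\sqrt n\|\le n^{-0.4}$ for all $j$.

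In the notation of Section 3.2, with row vectors and $m=m(\lambda)$, conditioning gives
$$\mathbb Ez^*\hat z=\mathbb E\hat z^*\hat z=(1-m)I,\qquad \mathbb Eh^*\hat z=\mathbb Eh^*z=\lambda I .$$
Hence $\mathbb Eg^*\hat z=\sqrt\lambda\,mI$. It follows that $\hat z/m-h-\psi(\lambda)z$ is uncorrelated with $z$ and $g$, and has second moment $\psi(\lambda)I$.

For a matrix $O$ with $r$ orthonormal columns, define
$$H_t(O)=\lambda_tZ^\circ+\sqrt{\lambda_t}\,GO,\qquad R_t(O)=\frac{\Phi(H_t(O),y^\circ)}{m(\lambda_t)}-H_t(O)-\mu_{t+1}Z^\circ,$$
where $y^\circ$ lists the row norms of $Z^\circ$. The rows of $R_t(O)$ are independent and sub-Gaussian with constant $C/v_{t+1}$. The derivatives of $\Phi$ in $h$ and $y$ are bounded by $2y^2$ and $1+2y\|h\|$. Bernstein's inequality and a net of size $\exp(CT\log n)$ give, for all $O$ and $t<T$,
$$\tfrac1n\big\|[Z^\circ,G]^*R_t(O)\big\|+\big\|\tfrac1nR_t(O)^*R_t(O)-\mu_{t+1}I\big\|\le n^{-0.4}v_{t+1}^{-2}.\tag{7}$$

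Let $\delta_0=n^{-0.4}$ and $\delta_{t+1}=(\log n/v_{t+1})^{C}\delta_t$. For $k\ge2$ we have $v_t\ge C^{-t}$ when $t\geq 1$. For $k=1$, either $v_t$ is bounded below or eventually $v_{t+1}\le v_t^{1.4}$. In all cases $\delta_T\le n^{-0.3}$ if $c$ is small.

We show by induction that $\|H_t-H_t(O_t)\|_F\le\delta_t\sqrt n$ for some $O_t$. This is exact at $t=0$. Write $\approx$ for equality up to $(\log n/v_{t+1})^{O(1)}\delta_t\sqrt n$ in Frobenius norm. The derivative bounds give
$$R:=Q_{t+1}-\mu_{t+1}Z^\circ\approx R_t(O_t).$$
The columns of $R$ lie in $\mathcal K_{r(t+1)}$. By (7), their components along $\mathcal K_0$ and the $f_j$ are negligible. Taking a polar factor, $R\approx\sqrt{n\mu_{t+1}}\,[e_1,e_2,\dots]\,O'$ for some $O'$ with orthonormal columns. By (4),
$$H_{t+1}=\lambda_0Y+(\alpha P-I)Q_{t+1}\approx\lambda_{t+1}Z^\circ+\sqrt{\lambda_0}\,G_0+\sqrt{(\alpha-1)\mu_{t+1}}\,[g_1,g_2,\dots]\,O' .$$
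The right side has the form $H_{t+1}(O_{t+1})$, which completes the induction. Finally,
$$AU_{t+1}-Z^\circ\approx v_{t+1}\big(-Z^\circ+\sqrt{\lambda_{t+1}}\,GO_{t+1}+R\big).$$
The three terms are nearly orthogonal by (7). The squared norm is therefore $(1+o(1))\,nr\,v_{t+1}^2(1+\lambda_{t+1}+\mu_{t+1})=(1+o(1))\,nr\,v_{t+1}$. ∎

### 4.5 Supplemental Proofs

#### 4.5.1 Proof of Lemma 1

Let $\chi(x)$ be the minimum mean squared error in estimating a uniform unit vector $\theta\in\mathbb R^k$ from $x\theta+g$. Conditioning on $\|z\|$ and changing variables gives
$$m(\lambda)=c_k\lambda^{-1-k/2}\int_0^\infty x^{k+1}\chi(x)e^{-x^2/(2\lambda)}dx .$$
So $m$ is continuous and $\lambda^{1+k/2}m(\lambda)$ is nondecreasing. For $k=1$ we have $\chi(x)\le4\Pr(g>x)$, and the limit is $c_\star=\sqrt{2/\pi}\int_0^\infty x^2\chi(x)\,dx$.

Let $k\ge2$ and fix $z,g$. As $\lambda\to\infty$, Laplace's method gives $\hat z=\|z\|h/\|h\|+O(1/\lambda)$. So $\sqrt\lambda(\hat z-z)$ tends to the component of $g$ orthogonal to $z$ in $\mathbb R^k$. Also
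$$\sqrt\lambda\,(\hat z-z)=g-\mathbb E[g\mid h,\|z\|],\tag{8}$$
which is sub-Gaussian uniformly in $\lambda$, by Jensen's inequality. Hence $\lambda m(\lambda)\to(k-1)/k$.

The best linear estimator has error $1/(1+\lambda)$. It differs from $\hat z$ because $\|\hat z\|\le\|z\|$, so $\psi>0$. Combining $\hat z$ linearly with an independent observation $\sqrt\delta z+g'$ shows that $1/m(\lambda+\delta)\ge1/m(\lambda)+\delta$. Thus $\psi$ is nondecreasing.

The first bound in (3) holds because $m\psi$ is positive and continuous and tends to $1/k$. The second follows from the first and the monotonicity of $\lambda^{1+k/2}m(\lambda)$. ∎

#### 4.5.2 Proof of Proposition 1

We split the progress of a method into a part due to its queries and a part due to the answers. The second part is $\alpha-1$ times the first. The answers behave like Gaussian observations of $Z$, and this limits the next queries.

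**Reducing to projections.** Given $(P,Z^\circ,Y,\Xi)$, the matrix $A$ is a uniformly random isometry onto the range of $P$. A simulator that sees $y,Y$ and can multiply by $P$ may generate this isometry one direction at a time, starting with $U_0=A^*Y$. To produce $A^*q$ it needs $Pq$. To produce $Aw$ it needs at most one new random direction in the range of $P$, which it gets from $Pg$ for a fresh Gaussian $g$. All these products can be requested at the start of the iteration.

We add the columns of $U_t$ to the products with $A$, which changes $N$ by a constant factor, and we fix all internal randomness. In iteration $t$ the method now submits queries $\tilde q_j$ for $N_{t-1}<j\le N_t$. They depend on $y$, $Y$ and the answers from earlier iterations.

Let $W_0$ be the column span of $Y$, and let $W_j=W_{j-1}+\tilde q_j+P\tilde q_j$. This subspace is invariant, and $P$ is known on it. The columns of $AU_t$ lie in $W_{N_t}$, so
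$$\mathcal E(U_t)\ge\|\Pi_{W_{N_t}}^\perp Z^\circ\|_F^2/(nr).\tag{9}$$

We may assume that the queries of iteration $t$ are linearly independent modulo $W_{N_{t-1}}$. Then $\tilde q_j\notin W_{j-1}$ almost surely. Let $q_j$ be its normalized component orthogonal to $W_{j-1}$. The $j$th answer is equivalent to an angle $\varphi_j\in(0,\pi/2)$ and a unit vector $x_j\perp W_{j-1}+q_j$ with
$$Pq_j=\cos\varphi_j\,(\cos\varphi_j\,q_j+\sin\varphi_j\,x_j).$$

**Measuring progress.** For a subspace $S$ define the $r\times r$ matrix
$$J(S)=n\,(Z^*\Pi_S^\perp Z)^{-1},$$
with $\|J(S)\|=\infty$ if the inverse does not exist. It increases with $S$. Suppose $x=s+Zc+x_\perp$, with $s\in S$ and $x_\perp\perp S+Z$. The Sherman–Morrison formula gives
$$J(S+x)=J(S)+n\,cc^*/\|x_\perp\|^2 .\tag{10}$$
Write $J(W_j)=J(W_0)+M_j+L_j$, where
$$M_j=\sum_{l\le j}\big[J(W_{l-1}+q_l)-J(W_{l-1})\big],\qquad L_j=\sum_{l\le j}\big[J(W_l)-J(W_{l-1}+q_l)\big].$$

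**Lemma 4.** *With high probability, for every $j$ with $\|J(W_{j-1}+q_j)\|\le K$,*
$$\|L_j-(\alpha-1)M_j\|\le C\epsilon\,\|J(W_{j-1}+q_j)\| .$$

*Proof.* Let $J^\circ$ be defined with $Z^\circ$ in place of $Z$. Apply Lemma 2 with $\mathcal K_0=W_0+Z^\circ$, and write $q_l=s+Z^\circ c+ae_l$ with $s\in W_{l-1}$. Since $PZ^\circ=Z^\circ$,
$$(P-\beta_lI)q_l\equiv(1-\beta_l)Z^\circ c+a\sqrt{\beta_l(1-\beta_l)}\,f_l \pmod{W_{l-1}} .$$
By (10), the increment of $J^\circ$ from the answer is exactly $(1-\beta_l)/\beta_l=\alpha-1+O(\epsilon)$ times the increment from the query. The increments are positive semidefinite, so summing proves the claim for $J^\circ$.

With high probability, $\|Z-Z^\circ\|\le2\eta\sqrt n$. If either $J(S)$ or $J^\circ(S)$ has norm at most $CK$, it follows that
$$\|J(S)-J^\circ(S)\|\le C\eta\sqrt K\,\|J(S)\|\le Cn^{-2}\|J(S)\|.\tag{11}$$
The sums have $O(N)$ terms, so the claim transfers to $J$. ∎

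**Comparing with a Gaussian experiment.** Let $\mathbb P$ be the true law. We define a second law $\mathbb Q$ under which the same method is run.

Take $Z$ standard Gaussian, $y_i=\|z_i\|$, and $Y=Z+\lambda_0^{-1/2}G_0$. At step $j$, draw $\gamma_j$ uniformly from the ball of radius $1/\eta$ in $\mathbb F^r$, draw a standard Gaussian $g_j$, and form
$$X_j=Z\gamma_j+g_j .$$
Let $x_j$ be the normalized projection of $X_j$ onto $(W_{j-1}+q_j)^\perp$. Draw $\varphi_j$ independently from a fixed law $\nu_j$, chosen in the next proof. These pairs define a projection on $W_j=W_{j-1}+q_j+X_j$, which supplies the answers.

**Lemma 5.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that every event $E\subset\{\|J(W_j)\|\le K\}$ determined by $Z,Y$ and the first $j$ answers satisfies*
$$\mathbb P(E\cap\mathcal G)\le\eta^{-CN}\,\mathbb Q(E).$$

*Proof.* Let $\mathcal G$ be the event that $\|Z\|_F^2\le2nr$ and the likelihood ratio of $(Z,Y)$ is at most $n$. By Lemma 3, $\mathbb P(\mathcal G)\to1$. It suffices to bound the conditional likelihood ratio of each answer by $\eta^{-C}$.

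Under $\mathbb P$, given $(P,Y)$, the columns of $Z-\frac{\lambda_0}{1+\lambda_0}Y$ are independent centered Gaussians with covariance $\frac{n/d}{1+\lambda_0}P+\eta^2I$. Also $PY=Y$. By Bayes' rule, the law of $P$ given $(Z,Y)$ has density proportional to
$$\exp(\tau\operatorname{tr}Z^*PZ),\qquad 0\le\tau\le\eta^{-2},$$
relative to the uniform law on projections fixing $Y$. After conditioning on earlier answers, the same holds relative to the uniform law on projections consistent with them.

Under that uniform law, the next answer $(\varphi,x)$ has independent components. The vector $x$ is uniform on the sphere of $\mathcal H=(W_{j-1}+q_j)^\perp$, and $\varphi$ has a law $\nu_j^0$ depending only on the dimensions. Let $\ell(\varphi,x)$ be the density of the true conditional law relative to this one. It has two properties.

First, let $\zeta=\Pi_{\mathcal H}Z$, and let $\theta$ be the projection of $x$ onto the column span of $\zeta$, which we identify with $\mathbb R^k$. By invariance under unitaries fixing $W_{j-1}$, $q_j$ and $Z$, the density $\ell$ depends on $x$ only through $\theta$.

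Second, $\log\ell$ is $\eta^{-3}$-Lipschitz. Indeed, the uniform laws of $P$ given $(\varphi,x)$ and given $(\varphi',x')$ are conjugate under a unitary $O$ with $\|O-I\|\le|\varphi-\varphi'|+\|x-x'\|$. Conjugation changes the exponent by at most $2\tau\|Z\|_F^2\|O-I\|$.

Put $\delta=\eta^6$. Divide $[0,\pi/2]$ into $O(1/\delta)$ intervals of length at most $\delta$. Let $\nu_j$ be the equal mixture of the laws obtained by conditioning $\nu_j^0$ on these intervals. Since $\ell$ varies by a bounded factor on each interval, the true law of $\varphi$ is at most $(C/\delta)\nu_j$.

Given $\varphi$, the true density of $\theta$ on the unit ball $\mathbb B$ is proportional to $\ell\cdot(1-\|\theta\|^2)^p$, with $0\le p\le n$. Compare a point $\theta$ with the points of $(1-\delta)\theta+\delta\mathbb B$. By concavity, $1-\|\theta\|^2$ drops by at most a factor $1-\delta$. The corresponding vectors $x$ can be chosen within $C\sqrt\delta$ of each other, so $\ell$ changes by a bounded factor. Since the total mass is one, the density of $\theta$ is at most $C\delta^{-k}$ everywhere.

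Under $\mathbb Q$,
$$w:=\frac{\theta}{\sqrt{1-\|\theta\|^2}}=\frac{\zeta(\gamma_j+\zeta^+g_j)}{\|g_\perp\|},$$
where $\zeta^+$ is the pseudoinverse and $g_\perp$ is the component of $g_j$ in $\mathcal H$ orthogonal to $\zeta$. On $\{\|J(W_j)\|\le K\}$ we have $\|\zeta^+\|\le\sqrt{K/n}$, and (10) shows that $w=\zeta c$ with $\|c\|\le\sqrt{K/n}$.

With probability at least $1/2$, $1\le\|g_\perp\|\le\|g_j\|\le2\sqrt n$. For each such $g_j$, the vector $w$ is uniform on an ellipsoid with semi-axes at most $\eta^{-2}$. This ellipsoid contains all the points $\zeta c$ just described, because $4\sqrt K\le1/\eta$. So $w$ has density at least $c\eta^{2k}$ at those points. The map $w\mapsto\theta$ is a 1-Lipschitz bijection, so the density of $\theta$ is no smaller.

Under both laws, the remaining direction of $x$ is uniform given $(\varphi,\theta)$. The likelihood ratio is therefore at most $C\delta^{-k-1}\eta^{-2k}\le\eta^{-C}$. ∎

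**Controlling the Gaussian experiment.** In the next two lemmas, $Z$ is standard Gaussian and all subspaces have dimension $O(N)$. An event is *overwhelming* if it fails with probability at most $CNe^{-c\epsilon^2n}$, with $c,C$ independent of $C_0$. Note that $N\le\epsilon^2n/C_0^2$.

**Lemma 6.** *Let $X_i=Z\gamma_i+g_i$ for $i\le l=O(N)$, with deterministic $\gamma_i$. Suppose that $S_i+X_i\subset S_{i+1}$, and that $g_i$ is independent of $Z,S_1,\dots,S_i$ and the earlier $g$'s. With overwhelming probability,*
$$\Big\|\sum_i\big[J(S_i+X_i)-J(S_i)\big]-\sum_i\gamma_i\gamma_i^*\Big\|\le C\epsilon\,\|J(S_l+X_l)\| .$$

*Proof.* By (10), the $i$th increment is $n\tilde\gamma_i\tilde\gamma_i^*/\|g_{i,\perp}\|^2$. Here $\tilde\gamma_i=\gamma_i+(J(S_i)/n)^{1/2}\xi_i$, and the $\xi_i\in\mathbb F^r$ are independent standard Gaussians. With overwhelming probability, every $\|g_{i,\perp}\|^2/n$ is within $\epsilon$ of one, and $\sum_i\|\xi_i\|^2\le\epsilon^2n$.

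Put $B=\|J(S_l+X_l)\|$. The matrix with columns $\tilde\gamma_i$ then has norm at most $\sqrt{2B}$. It differs from the matrix with columns $\gamma_i$ by at most $\epsilon\sqrt B$. The claim follows. ∎

**Lemma 7.** *Let $\mathcal F$ be generated by $y$ and $Z\Gamma+G$, where $G$ is an independent standard Gaussian matrix and $\Gamma$ is deterministic with $\Gamma\Gamma^*=\lambda I$. If $S$ is $\mathcal F$-measurable, then with overwhelming probability*
$$\tfrac1nZ^*\Pi_S^\perp Z\succeq\big(m(\lambda)-C\epsilon/\lambda\big)I .$$

*Proof.* The observation is equivalent to $\lambda Z+\sqrt\lambda G'$ together with independent noise. Let $R=\sqrt\lambda(Z-\mathbb E[Z\mid\mathcal F])$. By (8), its rows are i.i.d. and sub-Gaussian uniformly in $\lambda$, with second moment $\lambda m(\lambda)I$. Given $\mathcal F$, they are independent and centered.

With $S'=S+\mathbb E[Z\mid\mathcal F]$,
$$\lambda Z^*\Pi_S^\perp Z\succeq R^*R-R^*\Pi_{S'}R .$$
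Bernstein's inequality gives $R^*R\succeq n(\lambda m(\lambda)-\epsilon)I$ with overwhelming probability.

Write $R=R'+R''$. To form $R'$, set the rows of norm above $\epsilon^{-1/2}$ to zero and recenter given $\mathcal F$. The rows of $R''$ are i.i.d. and uniformly sub-Gaussian, with second moment $O(\epsilon)$. So $\|R''\|_F^2\le C\epsilon n$ with overwhelming probability.

Given $\mathcal F$, the rows of $R'$ are independent, centered and bounded by $2\epsilon^{-1/2}$. Hoeffding's inequality and a net of the unit sphere of $S'$ give
$$\|\Pi_{S'}R'\|_F\le C\epsilon^{-1/2}(\sqrt N+\epsilon\sqrt n)\le C\sqrt{\epsilon n}$$
with overwhelming probability. Thus $R^*\Pi_{S'}R\preceq C\epsilon nI$. ∎

*Proof of Proposition 1.* Consider only iterations with $1+\lambda_0+\alpha\bar\mu_t\le K/2$. The sequence $\bar\mu_t$ is nondecreasing, and $\bar\mu_1\ge\psi(\lambda_0)>0$. Let $t(l)$ be the iteration containing query $l$.

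Let $\mathcal I_j$ be the event that $\|J(W_0)-(1+\lambda_0)I\|\le\epsilon$ and
$$\|M_l\|\le\bar\mu_{t(l)},\qquad \|L_l\|\le(1+C_1\epsilon)(\alpha-1)\bar\mu_{t(l)}\qquad\text{for all }l\le j .$$
The event $\mathcal I_0$ has high probability. For large $C_1$, Lemma 4 shows that $\mathcal I_{j-1}$ and the bound on $M_j$ imply the bound on $L_j$. It remains to exclude
$$E_j=\mathcal I_{j-1}\cap\{\|M_j\|>\bar\mu_{t(j)}\}.$$
This event is determined by $Z,Y$ and the first $j-1$ answers, and it implies $\|J(W_{j-1})\|\le K$.

We bound $\mathbb Q(E_j)$. Condition on all $\gamma_l$ and $\varphi_l$, and put $\Lambda_l=\sum_{s\le l}\gamma_s\gamma_s^*$. Write $t(j)=t+1$, $i=N_t$ and $\bar\lambda=\lambda_0+(\alpha-1)\bar\mu_t$. We work on $\mathcal I_{j-1}$ and on a bounded number of overwhelming events.

Lemma 6 gives $\|L_i-\Lambda_i\|\le C\epsilon\bar\lambda$. Hence
$$\lambda_0I+\Lambda_i\preceq\lambda I,\qquad \lambda:=(1+C\epsilon)\bar\lambda .$$
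This is a condition on the $\gamma_l$ alone. If it fails, the complement of $\mathcal I_{j-1}$ is already overwhelming, so assume that it holds. Introduce $r$ further observations $X'=Z\Gamma'+G'$, with fresh noise and $\Gamma'\Gamma'^*=(\lambda-\lambda_0)I-\Lambda_i$.

The subspace $S=W_i+\operatorname{span}(\tilde q_{i+1},\dots,\tilde q_j)$ is determined by $y,Y,X_1,\dots,X_i$. So Lemma 7 applies to $S+X'$. By Lemma 1, $\epsilon/\lambda\le C\epsilon^{3/4}m(\lambda)$; for $k=1$ this uses $\lambda\le K=\epsilon^{-1/2}$. Thus
$$J(S+X')\preceq\frac{1+C\epsilon^{3/4}}{m(\lambda)}\,I .$$
Removing $X'$ with Lemma 6 gives
$$J(S)\preceq\Big(\frac{1+C\epsilon^{3/4}}{m(\lambda)}-\lambda+\lambda_0\Big)I+\Lambda_i .\tag{12}$$

Let $J_*=J(W_{j-1}+q_j)$. We can build this subspace by adding $X_{i+1},\dots,X_{j-1}$ to $S$, which also shows that $J_*$ is almost surely finite. We can instead build it in the original order. Lemma 6 applies to both constructions and gives
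$$J_*=J(S)+\Lambda_{j-1}-\Lambda_i+O(\epsilon\|J_*\|),$$
$$J_*=(1+\lambda_0)I+M_j+\Lambda_{j-1}+O(\epsilon\|J_*\|).$$
Combining these with (12) and (3),
$$\|M_j\|\le(1+C\epsilon^{3/4})\,\psi(\bar\lambda)+C\epsilon\|J_*\| .$$
On $\mathcal I_{j-1}$ we have $\|J_*\|\le\|M_j\|+C\bar\mu_{t+1}$. For large $n$ it follows that $\|M_j\|\le(1+\sqrt\epsilon)\psi(\bar\lambda)=\bar\mu_{t+1}$.

Hence $\mathbb Q(E_j)\le CNe^{-c\epsilon^2n}=CN\eta^{cC_0^2N}$. By Lemma 5,
$$\sum_j\mathbb P(E_j\cap\mathcal G)\le CN^2\eta^{(cC_0^2-C)N}\to0$$
when $C_0$ is large. So all the events $\mathcal I_j$ hold with high probability, and
$$\|J(W_{N_t})\|\le(1+C\epsilon)(1+\lambda_0+\alpha\bar\mu_t).$$
The proposition follows from (9) and (11). ∎

## 5. Conclusion

Among whitened low-rank recovery problems, real phase retrieval is the only one in which matrix-vector products give superlinear convergence. Its optimal order is $3/2$, and the Newton step of BWGD attains it. Superlinear methods for the other cases need a nearly linear number of products, extremely precise data, or a different kind of access to the sensing vectors.

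Two limitations remain. For $k\ge2$, the lower bound extends to exponentially small errors, but we have shown that its constant is attained only for $O(\sqrt{\log n})$ iterations. Also, our initial point is independent of the sensing matrix, so the results do not cover a spectral initialization computed from the same data.

## References

1. T. Maunu, T. Le Gouic, P. Rigollet. Bures-Wasserstein barycenters and low-rank matrix recovery. AISTATS, 2023.
2. T. Maunu, G. Abreu. A smoothing Newton method for rank-one matrix recovery. arXiv:2507.23017.
3. B. Gao, Z. Xu. Phaseless recovery using the Gauss–Newton method. IEEE Trans. Signal Process., 2017.
4. R. Gerchberg, W. Saxton. A practical algorithm for the determination of phase from image and diffraction plane pictures. Optik, 1972.
5. I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. IEEE Trans. Inf. Theory, 2018.
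6. A. Ghosh, K. Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. AISTATS, 2020.
7. K. Chandrasekher, A. Pananjady, C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective. arXiv:2109.09859.
8. M. Celentano, C. Cheng, A. Pananjady, K. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611.
9. V. Charisopoulos, D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.
10. P. Schniter, S. Rangan, A. Fletcher. Vector approximate message passing for the generalized linear model. Asilomar, 2016.
11. J. Ma, L. Ping. Orthogonal AMP. IEEE Access, 2017.
12. A. Maillard, B. Loureiro, F. Krzakala, L. Zdeborová. Phase retrieval in high dimensions: statistical and computational phase transitions. arXiv:2006.05228.
13. Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models. arXiv:2602.09240.
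14. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
15. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
16. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
17. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
18. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
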